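# Lossless Private Mean Estimation via Secret Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections let a private randomizer work from a small sketch of its input, but they usually add their own error to that of the privacy noise. We show that this cost disappears when the projection is kept secret. Our main algorithm samples the Gaussian mechanism $G+\sigma Z$ for a matrix $G\in\mathbb R^{m\times d}$, to total variation distance $\delta$, from
$$O\big(\|G\|_F/\sigma+\log(\min(m,d)/\delta)\big)$$
matrix–vector products. This is optimal up to the additive logarithm, and its first term is quadratically smaller than the number of inner products required. Consequently, a whole run of DP-SGD with batch size $n$ and noise multiplier $\sigma$ can be reproduced in distribution from gradient sketches of rank about $\sqrt n/\sigma$. For vectors, our simulations are exact. The optimal locally private randomizer PrivUnit needs only $2\varepsilon+6$ inner products in expectation, and the normalized Gaussian mechanism needs $\sigma^{-2}+2$. Both leading constants are optimal.

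## 1 Introduction

In private mean estimation, $n$ clients hold vectors of norm at most one and a server wants their average. A mechanism $\mathcal R$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr(\mathcal R(x)\in S)\le e^\varepsilon\Pr(\mathcal R(x')\in S)+\delta$$
for all events $S$ and neighboring inputs $x,x'$. When $\delta=0$ we say $\varepsilon$-DP. In the local model, any two inputs of a client are neighbors.

Two mechanisms set the standard for accuracy. In the local model, PrivUnit [BDF+18] is exactly optimal among unbiased protocols [AFT22]. When only the sum is released, the usual choice is the Gaussian mechanism, which underlies DP-SGD [ACG+16]. As usually implemented, both read the whole input.

Asi, Feldman, Nelson, Nguyen and Talwar [AFN+23] observed that privacy noise can dominate the variance of a random projection. Their ProjUnit randomizer privatizes a public $k$-dimensional projection. Up to a small bias term, its error is within a factor $1+O((\varepsilon+\log k)/k)$ of optimal.

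Projections also matter because computing the input is expensive. We consider two kinds of access:

- An *inner-product query* to a vector $v$ returns $\langle a,v\rangle$. For a gradient, this is a directional derivative and needs no backpropagation.
- A *right query* to a matrix $G$ returns $Ga$, and a *left query* returns $G^\top b$. Low-rank training methods access the gradient of a layer in this way.

Private algorithms in these models, such as [ZLT+24, YZC+21], add noise to the projected gradient. They are new mechanisms and need their own analyses. We ask whether a few queries suffice to produce *the output distribution of the full mechanism*. If so, its guarantees transfer, including those known only from experiments.

Several works study the privacy that projections provide on their own. Blocki et al. [BBDS12] show that a secret Gaussian projection is private for matrices with large singular values. Wang and Tang [WT26] bound the privacy loss of a directional-derivative estimator. In general, however, unmodified zeroth-order and low-rank updates are not private [GRS25, HDSS26]. Another line of work simulates private mechanisms with few transmitted bits, given full access to the input [FT21, LCÖL24].

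Quadratic savings from matrix–vector products are known for trace estimation [MMMW21] and for learning structured matrices [AAC+25]. We use the deflation step familiar from [HMT11, MMMW21]. Those results concern estimation accuracy. Our output must also pass every statistical test, including tests that know $G$. We know of no earlier result of this kind.

### 1.1 Contributions

Write $\mathcal N(G,\sigma^2)$ for the law of $G+\sigma Z$, where $Z$ has independent standard Gaussian entries. For matrices, $\|\cdot\|$ is the operator norm. Table 1 summarizes the results.

| Algorithm | Query type | Output | Queries | Lower bound |
|---|---|---|---|---|
| ProjUnit [AFN+23] | inner product | error factor $1+O(\frac{\varepsilon+\log k}{k})$ | $k$ | Theorem 8 |
| Theorem 1 | right | $\delta$-close to $\mathcal N(G,\sigma^2)$ | $O(F+s^2+\log\frac r\delta)$ | $\Omega(F+s^2)$ |
| Theorem 2 | left and right | $\delta$-close to $\mathcal N(G,\sigma^2)$ | $O(F+\log\frac r\delta)$ | $\Omega(F)$ |
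| Theorem 4 | inner product | exactly PrivUnit | $2\varepsilon+6$ (expected) | $(2-o(1))\varepsilon$ |
| Theorem 5 | inner product | exactly $\mathcal N(v/\lVert v\rVert,\sigma^2)$ | $\sigma^{-2}+2$ (expected) | $(1-o(1))\sigma^{-2}$ |

*Table 1. Here $\|G\|_F\le F\sigma$, $\|G\|\le s\sigma$, $r=\min(m,d)$ and $\delta\le1/2$. The lower bounds hold in the ranges stated in Section 5.*

The main algorithm starts from the estimator $GAMA^\top$, where $A$ is a secret Gaussian matrix with $k$ columns and $M$ is a fixed $k\times k$ matrix of trace one. It then adds only the noise that the projection has not already supplied. Covariance corrections of this sort are used in Langevin sampling [VZT16].

Our key observation is that, after this correction, the higher cumulants of the output formally depend on $M$ only through $\operatorname{tr}M^2,\operatorname{tr}M^3,\dots$. For the usual choice $M=I/k$ these are all positive. A matrix with complex eigenvalues can make them vanish through order $k$ while keeping $\|M\|=O(1/k)$. An integration by parts turns this cancellation into an exponentially small total variation bound.

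The results have the following limits:

- They save queries, not communication to an untrusted server, since the output has full size.
- The matrix algorithms give approximate DP. Their constants are not optimized, and we report no experiments.
- Theorems 1, 2 and 4 assume a norm condition that must be enforced separately. Theorem 5 does not.

We work with exact real arithmetic throughout.

## 2 A random projection framework for the Gaussian mechanism

**Algorithm 1: ProjGauss**

*Input:* right queries to $G\in\mathbb R^{m\times d}$, a noise level $\sigma$, and a matrix $M\in\mathbb R^{k\times k}$.

1. Privately sample standard Gaussian matrices $A\in\mathbb R^{d\times k}$ and $Z\in\mathbb R^{m\times d}$.
2. Query $GA$ and set $B=GAM/\sigma$. If $\|B\|>1/2$, set $B=0$.
3. Return $Y=\sigma\big(BA^\top+(I-BB^\top)^{1/2}Z\big)$.

The $k$ queries are non-adaptive. The square root is a rank-$k$ modification of the identity, and $Y$ can be generated one column at a time.

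**Theorem 1.** *Suppose that $M$ satisfies:*

1. *Bounded operator norm: $\|M\|\le4/k$.*
2. *Vanishing power sums: $\operatorname{tr}M=1$, and $\operatorname{tr}M^j=0$ for $2\le j\le k$.*

*Let $G$ have rank at most $r$, with $\|G\|_F\le F\sigma$ and $\|G\|\le s\sigma$. If $k\ge2^{12}(F+s^2)$, then*
$$d_{\rm TV}\big(Y,\mathcal N(G,\sigma^2)\big)=O\big(r^2\,2^{-k/2}\big).$$

We construct $M$ in Section 2.1. The proof uses the norm $\|P\|_*^2=\sum_\alpha\alpha!\,c_\alpha^2$ on real polynomials $P=\sum_\alpha c_\alpha x^\alpha$. The facts we need about this norm are in Appendix A.1.

*Proof.* By scaling, take $\sigma=1$. The case $G=0$ is immediate.

The algorithm commutes with rotations of $\mathbb R^d$, so we may assume that only the first $\operatorname{rank}G$ columns of $G$ are nonzero. Condition on the corresponding rows of $A$ and columns of $Z$. This fixes $B$. The other columns of $Y$ are then independent centered Gaussians with covariance $BB^\top+(I-BB^\top)=I$, exactly as in the target. We may therefore discard them and assume $d=r$.

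**Truncation.** From now on, $B$ denotes $GAM$ before truncation. Define
$$\chi(A)=\min\{1,\max\{0,\,2-4\|B\|\}\},\qquad \mathcal E=\{\|B\|>1/4\}.$$
The function $\chi$ is Lipschitz in the Frobenius norm, with constant $16s/k\le1$. Outside $\mathcal E$ we have $\chi=1$, and $\nabla\chi=0$ almost everywhere.

The standard bound $\mathbb E\|GA\|\le\|G\|_F+\|G\|\sqrt k$ [HMT11, Proposition 10.1] gives $\mathbb E\|GA\|\le k/32$. The event $\mathcal E$ requires $\|GA\|>k/16$, so Gaussian concentration yields
$$\Pr(\mathcal E)\le e^{-k^2/(2048s^2)}\le4^{-k}.$$

For $t\in[0,1]$ and $\|B\|\le1/2$, set
$$Y_t=(1-t)G+tBA^\top+(I-t^2BB^\top)^{1/2}Z .$$
Define the measure $\mu_t(S)=\mathbb E[\chi(A)\mathbf 1\{Y_t\in S\}]$. In $L^1$, the measure $\mu_0$ is within $4^{-k}$ of $\mathcal N(G,1)$, and $\mu_1$ is within $4^{-k}$ of the law of $Y$. It remains to bound $\|\mu_1-\mu_0\|_1$.

**Cancellation.** Let $\Theta$ be a purely imaginary $m\times d$ matrix, and extend $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$ bilinearly to complex matrices. Define an operator on $d\times k$ matrices by $TA=\Theta^\top GAM$. Then
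$$T^jA=(\Theta^\top G)^jAM^j,\qquad \operatorname{tr}T^j=\operatorname{tr}\big((\Theta^\top G)^j\big)\operatorname{tr}M^j. \tag{1}$$

Let $\varphi_t(A)=\mathbb E_Ze^{\langle\Theta,Y_t\rangle}$, and let $\gamma$ be the density of $A$. Completing the square gives
$$w_t(A):=\gamma(A)\varphi_t(A)=(2\pi)^{-dk/2}\exp\Big((1-t)\langle\Theta,G\rangle+\tfrac12\langle\Theta,\Theta\rangle-\tfrac12\langle A-tTA,\,A-tTA\rangle\Big).$$

Put $V=\sum_{j=1}^kt^{j-1}T^j$, so that $(I-tT)V=T-t^kT^{k+1}$. By (1) and the power-sum assumption, $\operatorname{tr}V=\langle\Theta,G\rangle$. Therefore
$$\partial_tw_t=\big(-\langle\Theta,G\rangle+\langle A-tTA,\,TA\rangle\big)w_t,$$
$$\operatorname{div}_A(w_t\,VA)=\big(\langle\Theta,G\rangle-\langle A-tTA,\ TA-t^kT^{k+1}A\rangle\big)w_t .$$

Add these identities, multiply by $\chi$, and integrate by parts in $A$. There are no boundary terms, because $|\varphi_t|\le1$ on the support of $\chi$. Writing $\hat\mu_t(\Theta)=\int\chi w_t\,dA$ for the Fourier transform of $\mu_t$, we obtain
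$$\partial_t\hat\mu_t(\Theta)=\mathbb E_A\big[P_{t,A}(\Theta)\,\varphi_t(A)\big],$$
where
$$P_{t,A}=\sum_{j=1}^kt^{j-1}\langle\nabla\chi,T^jA\rangle+\chi\,t^k\langle A,T^{k+1}A\rangle-\chi\,t^{k+1}\langle TA,T^{k+1}A\rangle. \tag{2}$$
Each term of (2) is a homogeneous polynomial in $\Theta$ with real coefficients. All of them vanish when $\|B\|>1/2$.

**Bounding the remainder.** Let $p_{t,A}$ be the density of $Y_t$ given $A$. Then $P_{t,A}\varphi_t$ is the Fourier transform of $P_{t,A}(-\nabla)p_{t,A}$. By Fubini and uniqueness of Fourier transforms,
$$\|\mu_1-\mu_0\|_1\le\sup_t\ \mathbb E_A\big\|P_{t,A}(-\nabla)p_{t,A}\big\|_1. \tag{3}$$
The covariance of $p_{t,A}$ is at least $\frac34I$. By Lemma 9(a), a term $P$ of degree $j$ contributes at most $2^{j/2}\|P\|_*$ to the norm in (3).

For any $H\in\mathbb R^{d\times k}$,
$$\langle H,T^jA\rangle=\operatorname{tr}\big((\Theta^\top G)^{j-1}\,\Theta^\top(GAM^jH^\top)\big).$$
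After division by $\|A\|\|M\|^j\|H\|$, the matrix $GAM^jH^\top$ has Frobenius norm at most $F$ and operator norm at most $s$. Also, $\|M\|\sqrt{F^2+js^2}\le1/8$ for $j\le k+1$. Lemma 10 thus gives
$$\|\langle H,T^jA\rangle\|_*\le\sqrt j\;8^{-j}\,\|H\|_F\|A\|_F\qquad(j\le k+1). \tag{4}$$

We apply (4) to the three parts of (2), using $\mathbb E\|A\|_F^2=rk$.

- Since $\sum_j\sqrt j\,4^{-j}\le1$, the sum over $j$ contributes at most $\mathbb E[\|A\|_F\mathbf 1_{\mathcal E}]\le\sqrt{rk}\,2^{-k}$.
- The second part contributes at most $rk\sqrt{k+1}\,4^{-k}$.
- For the third, write $\langle TA,T^{k+1}A\rangle=\sum_H\langle H,TA\rangle\langle H,T^{k+1}A\rangle$, where $H$ ranges over the $rk$ standard basis matrices. By Lemma 9(b), it contributes at most $(rk)^2(k+2)4^{-k}$.

The total is $O(r^22^{-k/2})$. ∎

### 2.1 ProjGauss using the truncated exponential

The power-sum condition says that $\det(I+xM)$ agrees with $e^x$ through order $k$. We therefore use the zeros of $e_k(x)=\sum_{j=0}^kx^j/j!$. Their asymptotics are due to Szegő [Sze24], but an elementary bound is enough.

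**Proposition 1.** *For every $k\ge1$, some real matrix $M$ satisfies both conditions of Theorem 1.*

*Proof.* Let $K=k+1$ and $|z|\le K/4$. Since $K!\ge e(K/e)^K$,
$$|e^z-e_k(z)|\le\frac43\cdot\frac{(K/4)^K}{K!}<(e/4)^K<e^{-K/4}\le|e^z|.$$
So every zero of $e_k$ has modulus greater than $k/4$.

Let $M$ be block diagonal. It has a block $(-1/z)$ for each real zero $z$. For each conjugate pair of zeros with $-1/z=a\pm ib$, it has a block $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. Then $\|M\|\le4/k$ and $\det(I+xM)=e_k(x)$. Taking logarithms near zero gives
$$\sum_{j\ge1}\frac{(-1)^{j-1}}j\,x^j\operatorname{tr}M^j=x+O(x^{k+1}),$$
which is the power-sum condition. ∎

## 3 Optimal Query Complexity via Two-Sided Projections

The term $s^2$ in Theorem 1 can be as large as $F^2$. Left queries remove it. We compute the dominant part of $G$ exactly and apply ProjGauss to the rest.

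**Algorithm 2: Two-sided ProjGauss**

1. Sample a standard Gaussian $\Omega\in\mathbb R^{d\times2q}$ and query $G\Omega$.
2. Let $Q$ be an orthonormal basis for the range of $G\Omega$, and query $G^\top Q$.
3. Run Algorithm 1 on $R=(I-QQ^\top)G$, obtaining $Y_R$.
4. Return $QQ^\top G+Y_R$.

**Theorem 2.** *Let $F>0$, $0<\delta\le1/2$ and $r=\min(m,d)$. There is an algorithm that makes $O(F+\log(r/\delta))$ queries in two rounds and has the following guarantee. Whenever $\|G\|_F\le F\sigma$, its output is within total variation distance $\delta$ of $\mathcal N(G,\sigma^2)$.*

*Proof.* Take $q=\lceil F+\log(12/\delta)\rceil$, so $q\ge4$. If $2q>r$, read $G$ with $r$ queries and add the noise directly. Otherwise run Algorithm 2.

The range-finder bound [HMT11, Corollary 10.9] gives an absolute constant $C_0$ such that, except with probability $6e^{-q}\le\delta/2$,
$$\|R\|\le C_0\Big(\lambda_{q+1}+q^{-1/2}\big(\textstyle\sum_{j>q}\lambda_j^2\big)^{1/2}\Big)\le\frac{2C_0F\sigma}{\sqrt q}.$$
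Here $\lambda_j$ are the singular values of $G$ in decreasing order. On this event, $\|R\|^2/\sigma^2\le4C_0^2F$ and $\|R\|_F\le F\sigma$.

Condition on such an $\Omega$. By Theorem 1 with $k=O(F+\log(r/\delta))$, the matrix $Y_R$ is within $\delta/2$ of $\mathcal N(R,\sigma^2)$. Adding $QQ^\top G$ proves the distributional claim.

Finally, $RA=(I-QQ^\top)GA$. So $G\Omega$ and $GA$ can be queried together in the first round, and the total number of queries is at most $4q+k$. ∎

We now apply this to learning. Consider a procedure with $N$ rounds. In each round it adaptively selects matrices $G_1,\dots,G_n$ of Frobenius norm at most one, and receives a sample of $\mathcal N(\sum_iG_i,\sigma^2)$. DP-SGD on clipped gradients is such a procedure.

**Corollary 3.** *Each sample can be replaced by a sum of $n$ client messages, each computed from*
$$O\big(\sqrt n/\sigma+\log(nNr/\delta)\big)$$
*queries to that client's matrix, so that the law of the whole output changes by at most $\delta$ in total variation. If the original output is $(\varepsilon,\delta_0)$-DP, the new output is $(\varepsilon,\delta_0+(1+e^\varepsilon)\delta)$-DP.*

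*Proof.* Each client applies Theorem 2 with noise level $\sigma/\sqrt n$ and distance $\delta/(nN)$. Couple the messages to ideal Gaussian messages one at a time. The two executions agree except with probability $\delta$, and the ideal messages have the required sum. For privacy, apply the distance bound on both sides of the original DP inequality. ∎

**Remark.** As with any distributed Gaussian mechanism, only the sums may be released, for instance through secure aggregation. A model with several weight matrices is handled one matrix at a time, dividing $\delta$ among them. The corollary assumes nothing about the loss function or the rank of the gradients.

## 4 Exact Simulation from Inner Products

For vectors, we can remove the distance $\delta$ and obtain the best leading constants.

### 4.1 PrivUnit

On a unit vector $v$, PrivUnit returns a fixed multiple of a random unit vector $u$. The density of $u$ with respect to the uniform measure depends only on $\langle u,v\rangle$ and is at most $e^\varepsilon$. We use no other property.

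**Algorithm 3: Exact PrivUnit**

1. Sample $t$ from the law of $\langle u,v\rangle$, which does not depend on $v$.
2. Query $x_j=\langle q_j,v\rangle$ along a secret, uniformly random orthonormal sequence $q_1,q_2,\dots$. Stop at the first $k\ge2$ with $\sum_{j\le k}x_j^2\ge t^2$.
3. Using only $x$ and $t$, choose a unit vector $b\in\mathbb R^k$ with $\langle b,x\rangle=t$.
4. Return $u=\sum_{j\le k}b_jq_j$, scaled as in PrivUnit.

**Theorem 4.** *For $d\ge2$ and every unit vector $v\in\mathbb R^d$, Algorithm 3 has exactly the output distribution of PrivUnit. It makes at most $2\varepsilon+6$ queries in expectation.*

*Proof.* The algorithm stops by $k=d$, and the stopping rule guarantees that $b$ exists. By construction, $\langle u,v\rangle=t$.

Apply an orthogonal map that fixes $v$ to all the $q_j$. This preserves their law and the answers, and it applies the same map to $u$. Hence, given $t$, the vector $u$ is uniform on the slice $\{\langle u,v\rangle=t\}$ of the sphere. This is the law of PrivUnit.

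To count queries, note that $(x_1,\dots,x_d)$ is uniform on the sphere and independent of $t$. For even $d$, the sums $\sum_{i\le2j}x_i^2$ with $1\le j<d/2$ are the order statistics of $d/2-1$ uniform variables on $[0,1]$. Thus
$$\mathbb E[k\mid t]\le2+dt^2.$$
For odd $d$, generate $x$ by dropping the last coordinate of a uniform unit vector in $\mathbb R^{d+1}$ and renormalizing. This only increases the partial sums, so the same bound holds.

The density bound and the standard spherical cap bound give $\Pr(dt^2>y)\le2e^{\varepsilon-y/2}$. Integrating yields $\mathbb E[dt^2]\le2\varepsilon+2\log2+2$, so $\mathbb Ek\le2\varepsilon+6$. ∎

### 4.2 The normalized Gaussian mechanism

A client that only computes directional derivatives does not know $\|v\|$. The next algorithm does not need it. Its main branch is a normalized random projection with no added noise.

**Algorithm 4: Exact normalized Gaussian mechanism**

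1. Set $\mu=1/\sigma$ and sample $t\sim\mathcal N(\mu,1)$.
2. If $t>0$:
   - Sample $k=1+\mathrm{Poisson}(\mu t)$ and a standard Gaussian $A\in\mathbb R^{d\times k}$.
   - Query $x=A^\top v$ and return $\sigma Ax/\|x\|$.
3. If $t\le0$:
   - Sample $h=(1+\mu^2/g^2)^{-1/2}$ with $g\sim\mathcal N(0,1)$. Accept it with probability $h$, and repeat until a value is accepted.
   - Query $x=A^\top v$ for a standard Gaussian $A\in\mathbb R^{d\times2}$.
   - From $x$ and $h$, choose a unit $b\in\mathbb R^2$ with $\langle b,x\rangle=-h|x_1|$. Return $\sigma Ab$.

**Theorem 5.** *For every $v\ne0$, the output of Algorithm 4 has law exactly $\mathcal N(v/\|v\|,\sigma^2)$. Its queries are non-adaptive and number at most $\sigma^{-2}+2$ in expectation.*

*Proof.* Let $\bar v=v/\|v\|$. In both branches the output is $\sigma Ab$, for a unit vector $b$ that depends on $A$ only through $A^\top v$. The component of $Ab$ orthogonal to $v$ is therefore standard Gaussian on $v^\perp$, and independent of $\xi=\langle Ab,\bar v\rangle$. It suffices to show that $\xi$ and $t$ have the same law within each branch.

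In the first branch, the joint density of $(t,k)$ is proportional to
$$e^{-t^2/2}\,\frac{(\mu t)^{k-1}}{(k-1)!}.$$
Given $k$, the variable $t$ thus has the $\chi_k$ distribution. So does $\xi=\|A^\top\bar v\|$.

In the second branch, $\xi=-h|g'|$ for a standard Gaussian $g'$. The acceptance step cancels the normalizing factor $1/h$. So the density of $\xi$ at $y<0$ is proportional to
$$\mathbb E_g\,e^{-y^2(1+\mu^2/g^2)/2}=e^{-y^2/2-\mu|y|},$$
by the classical identity $\mathbb Ee^{-a^2/(2g^2)}=e^{-|a|}$. This is the law of $t$ conditioned on $t\le0$.

Finally, with $\phi$ the standard Gaussian density, the expected number of queries is
$$1+\mu\,\mathbb E\max(t,0)+\Pr(t\le0)\le1+\mu^2+\mu\phi(\mu)+\tfrac12\le\mu^2+2. \qquad∎$$

**Remark.** Applying Algorithm 4 to $(v,c)\in\mathbb R^{d+1}$ and dropping the last coordinate gives the Gaussian mechanism for the smoothly clipped vector $v/\sqrt{c^2+\|v\|^2}$. DP-SGD with this clipping rule can therefore be run exactly without backpropagation, using $n/\sigma^2+2$ directional derivatives per example in expectation.

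## 5 Lower Bounds

All bounds in this section allow adaptive, secret queries. We first show that Theorems 1 and 2 and Corollary 3 are tight up to their additive logarithms.

**Theorem 6.** *There are absolute constants $c,C>0$ with the following properties. Consider algorithms that are within total variation distance $1/10$ of their target on every admissible input, and count expected queries on the worst input.*

*(a) Let $L=\sqrt n/\sigma\ge C$. Let the target be $\mathcal N(\sum_{i\le n}G_i,\sigma^2)$, where $\|G_i\|_F\le1$ and each query addresses one $G_i$. If $m,d\ge L$, then $cnL$ left and right queries are necessary. If $d\ge L^2$ and only right or inner-product queries are allowed, then $cnL^2$ are necessary, even for inputs of rank one.*

*(b) Let $F\ge C$ and $0<s\le F$, and let $m,d$ be sufficiently large. Sampling $\mathcal N(G,\sigma^2)$ for all $G$ with $\|G\|_F\le F\sigma$ and $\|G\|\le s\sigma$, using only right queries, requires $c(F+s^2)$ queries.*

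*Proof.* (a) First consider inner-product queries to independent uniform unit vectors $v_1,\dots,v_n\in\mathbb R^D$, where $D\le L^2/16$. Let $S=\sum_iv_i$. Since $\mathbb E\|S\|^2=n$ and $\mathbb E\|S\|^4\le3n^2$, Hölder's inequality gives $\mathbb E\|S\|\ge\sqrt{n/3}$.

For the ideal output $Y^*=S+\sigma Z$,
$$\mathbb E\Big\langle\frac{Y^*}{\|Y^*\|},S\Big\rangle\ge\mathbb E\|Y^*\|-\sigma\,\mathbb E\|Z\|\ge\sqrt{n/3}-\frac{\sqrt n}4.$$
Passing to the actual output loses at most $\frac2{10}\mathbb E\|S\|\le\sqrt n/5$. Its direction $u$ therefore satisfies $\mathbb E\langle u,S\rangle\ge\sqrt n/10$.

Let $P_i$ project onto the span of the queries to $v_i$. Given the transcript, the residuals $v_i-P_iv_i$ are independent and centered. So the conditional mean $\hat S$ of $S$ satisfies
$$\mathbb E\|\hat S\|^2=n-\sum_i\mathbb E\|v_i-P_iv_i\|^2=\sum_i\mathbb E\|P_iv_i\|^2.$$
Let $K$ be the expected total number of queries. Since $\mathbb E\langle u,S\rangle=\mathbb E\langle u,\hat S\rangle$, Lemma 11 with $\eta=1/3$ gives
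$$n/100\le\mathbb E\|\hat S\|^2\le2K/D+ne^{-\Omega(D)}.$$
Thus $K\ge nD/400$ once $D$ is large enough.

For the first claim, take $p=\lfloor L/4\rfloor$ and $D=p^2$, and place $v_i$ in a $p\times p$ block of $G_i$. Each left or right query can be answered with $p$ inner products, so $np/400$ queries are needed. For the second claim, take $D=\lfloor L^2/16\rfloor$ and place $v_i$ in one row. Each permitted query is then one inner product.

(b) If $s\ge C$, part (a) with $n=1$ gives $\Omega(s^2)$ after rescaling. Otherwise $s^2=O(F)$. It remains to prove $\Omega(F)$.

Take $\sigma=1$ and restrict to a square block, so that $m=d$. Let $G$ have independent $\mathcal N(0,\alpha^2)$ entries, with $\alpha=F/(2d)$. For large $C$ and $d$, with probability at least $0.95$ the matrix $G$ is admissible and the ideal output satisfies
$$\|Y\|\le3\sqrt d,\qquad\langle Y,G\rangle\ge F^2/5.$$
So the actual output satisfies both inequalities with probability at least $0.8$.

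We may take the queries $a_j$ to be orthonormal. Let $P$ project onto their span, and let $K$ be their expected number. Then
$$\langle Y,GP\rangle\le\|Y\|\sum_j\|Ga_j\|,\qquad \mathbb E\sum_j\|Ga_j\|\le\alpha\sqrt d\,K.$$
Given the transcript, $\langle Y,G(I-P)\rangle$ is a centered Gaussian with standard deviation at most $\alpha\sqrt d\,\|Y\|$. Hence, with probability at least $0.8$,
$$\langle Y,G\rangle\le\alpha\sqrt d\,\|Y\|\,(10K+2).$$
The two events intersect, so $F^2/5\le\frac32F(10K+2)$ and $K=\Omega(F)$. ∎

Next we turn to the leading constants in Section 4. Say that a randomizer is *unbiased with second moment $V$* if $\mathbb EY=v$ and $\mathbb E\|Y\|^2\le V$ for every unit vector $v$.

**Theorem 7.** *As $d\to\infty$, an unbiased randomizer with second moment $V$ makes at least $(1-o(1))\,d/V-o(1)$ inner-product queries in expectation on some input.*

*Proof.* Let $v$ be uniform on the sphere, and let $P$ project onto the span of the queries. Then
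$$1=\mathbb E\langle Y,v\rangle=\mathbb E\langle Y,Pv\rangle\le\big(V\,\mathbb E\|Pv\|^2\big)^{1/2}.$$
Apply Lemma 11 with $\eta$ tending to zero sufficiently slowly. ∎

The Gaussian mechanism has $V=1+d\sigma^2$, which gives $(1-o(1))\sigma^{-2}$ queries for fixed $\sigma$.

For PrivUnit, let $1\ll\varepsilon\ll d$. A cap of measure $\varepsilon e^{-\varepsilon}$ has threshold $(1+o(1))\sqrt{2\varepsilon/d}$, and weighting it by $e^\varepsilon$ gives it probability $1-o(1)$. The optimized mechanism therefore has $V\le(1+o(1))\,d/(2\varepsilon)$. It needs $(2-o(1))\varepsilon$ queries.

Privacy in Theorem 4 relies on the promise $\|v\|=1$, whereas ProjUnit is private for inputs of any norm. Our last result shows that, for pure DP, this stronger requirement forces the projection error to reappear.

**Theorem 8.** *Suppose a randomizer is $\varepsilon$-DP on all of $\mathbb R^d$, makes at most $k\le d/2$ inner-product queries, and is unbiased with second moment $V$. Then*
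$$V\ge\frac d{k\,(1-e^{-2\varepsilon'/k})}\ge\frac d{2\varepsilon'}\Big(1+\frac{\varepsilon'}k\Big),\qquad\varepsilon'=\varepsilon+\kappa.$$
*Here $\kappa$ is the KL divergence of $k$ coordinates of a uniform unit vector from $\mathcal N(0,I_k/d)$.*

The density bound in [DF87] gives $\kappa=O(k/d)$. For large $\varepsilon$, the factor $1+\Theta(\varepsilon/k)$ of ProjUnit is thus unavoidable at every fixed ratio $k/\varepsilon$.

*Proof.* We may assume that there are exactly $k$ orthonormal queries, forming the columns of $Q$. For uniform $v$, the answer vector $x=Q^\top v$ is independent of the algorithm's coins. Its density $p$ is that of $k$ coordinates of a uniform unit vector.

If instead $v\sim\mathcal N(z,\beta I/d)$, the chain rule shows that the density of $x$ given the coins is
$$g_z(x)=(2\pi\beta/d)^{-k/2}\exp\big(-d\|x-Q^\top z\|^2/(2\beta)\big).$$
All expectations below are for uniform $v$. Privacy implies that $\mathbb E[g_z/p\mid Y]\le e^\varepsilon$ almost surely. This holds simultaneously for all rational $z$, and then for all $z$ by Fatou's lemma. We may therefore substitute $z=\mathbb E[v\mid Y]$.

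Put $J=\mathbb E\|z\|^2$. Unbiasedness gives $1=\mathbb E\langle Y,z\rangle\le\sqrt{VJ}$. Moreover $\mathbb E\langle x,Q^\top z\rangle=\mathbb E\langle v,z\rangle=J$, so
$$\mathbb E\|x-Q^\top z\|^2\le k/d-J.$$
Jensen's inequality now yields, for every $\beta>0$,
$$\varepsilon\ge\mathbb E\log\frac{g_z}p\ge-\frac k2\log\beta+\frac k2-\frac{k-dJ}{2\beta}-\kappa.$$
This forces $dJ<k$. Taking $\beta=1-dJ/k$ gives $dJ\le k(1-e^{-2\varepsilon'/k})$, which proves the first inequality. The second follows from $1/(1-e^{-y})\ge1/y+1/2$. ∎

## References

- [AAC+25] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson. Query efficient structured matrix learning. 2025.
- [ACG+16] M. Abadi et al. Deep learning with differential privacy. CCS 2016.
- [AFN+23] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar. Fast optimal locally private mean estimation via random projections. arXiv:2306.04444.
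- [AFT22] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML 2022.
- [BBDS12] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
- [BDF+18] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, R. Rogers. Protection against reconstruction and its applications in private federated learning. 2018.
- [DF87] P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. Ann. Inst. H. Poincaré, 1987.
- [FT21] V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. ICML 2021.
- [GRS25] D. Gupta, M. Razaviyayn, V. Sharan. On the inherent privacy of zeroth-order projected gradient descent. AISTATS 2025.
- [HDSS26] Y. Hu, J. Düngler, B. Schölkopf, A. Sanyal. LoRA and privacy: when random projections help (and when they don't). 2026.
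- [HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- [LCÖL24] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. NeurIPS 2024.
- [MMMW21] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA 2021.
- [Sze24] G. Szegő. Über eine Eigenschaft der Exponentialreihe. Sitzungsber. Berl. Math. Ges., 1924.
- [VZT16] S. Vollmer, K. Zygalakis, Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. JMLR, 2016.
- [WT26] J. Wang, Y. Tang. Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators. arXiv:2611.01373.
- [YZC+21] D. Yu, H. Zhang, W. Chen, J. Yin, T.-Y. Liu. Large scale private learning via low-rank reparametrization. ICML 2021.
- [ZLT+24] L. Zhang, B. Li, K. Thekumparampil, S. Oh, N. He. DPZero: private fine-tuning of language models without backpropagation. ICML 2024.

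## Appendix A: Helper Lemmas

### A.1 Gaussian polynomials

The norm $\|\cdot\|_*$ is the classical Bargmann–Fock norm. It satisfies $\|P\|_*^2=\mathbb E|P(\zeta)|^2$, where $\zeta$ has independent standard complex Gaussian coordinates. In particular, it is rotation invariant.

**Lemma 9.** *Let $P$ be homogeneous of degree $j$.*

*(a) If $p$ is a Gaussian density with covariance at least $I/2$, then $\|P(\nabla)p\|_1\le2^{j/2}\|P\|_*$.*

*(b) If $\ell$ is a linear form, then $\|\ell P\|_*\le\sqrt{j+1}\,\|\ell\|_*\|P\|_*$.*

*Proof.* (a) Convolution with a probability measure does not increase the $L^1$ norm, so we may take $p$ to be the density of $\mathcal N(0,I/2)$. Then
$$\partial^\alpha p(x)=(-\sqrt2)^{|\alpha|}\,\mathrm{He}_\alpha(\sqrt2x)\,p(x).$$
These Hermite polynomials are orthogonal under $p$, with squared norms $\alpha!$. Cauchy–Schwarz gives the claim.

(b) Rotate so that $\ell$ is a multiple of $x_1$. Multiplication by $x_1$ scales the weight $\alpha!$ of each monomial by $\alpha_1+1\le j+1$. ∎

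**Lemma 10.** *If $G_1,\dots,G_j\in\mathbb R^{m\times d}$ satisfy $\|G_i\|_F\le F$ and $\|G_i\|\le s$, then*
$$\big\|\operatorname{tr}(\Theta^\top G_1\cdots\Theta^\top G_j)\big\|_*^2\le j\,(F^2+js^2)^j.$$

*Proof.* Let $\rho$ be the cycle $i\mapsto i+1\pmod j$. The polynomial equals $\sum_{a,b}\prod_i\Theta_{a_ib_i}(G_i)_{a_ib_{\rho(i)}}$. By Wick's formula for complex Gaussians, its squared norm is
$$\sum_{\pi\in S_j}\ \sum_{a,b}\ \prod_i(G_i)_{a_ib_{\rho(i)}}\,(G_i)_{a_{\pi(i)}b_{\pi\rho(i)}}.$$

Fix $\pi$. A factor of the first kind joins the row index $a_i$ to the column index $b_{\rho(i)}$. A factor of the second kind joins that column index to $a_{\omega(i)}$, where $\omega=\pi\rho^{-1}\pi^{-1}\rho$. The inner sum therefore factors over the cycles of $\omega$.

A cycle of length $l$ contributes the trace of a product of $2l$ matrices, each of them some $G_i$ or $G_i^\top$. This trace has absolute value at most $F^2s^{2l-2}$.

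The centralizer of $\rho$ has order $j$, so each $\omega$ arises from at most $j$ permutations $\pi$. The squared norm is thus at most
$$j\sum_{\omega\in S_j}F^{2\,\mathrm{cyc}(\omega)}s^{2(j-\mathrm{cyc}(\omega))}=j\prod_{i=0}^{j-1}(F^2+is^2). \qquad∎$$

### A.2 Adaptive queries to a random unit vector

**Lemma 11.** *Let an adaptive algorithm make $\tau$ inner-product queries to a uniform unit vector $v\in\mathbb R^D$, and let $P$ project onto their span. Given the coins and the answers, $v$ has mean $Pv$. For each fixed $\eta\in(0,1/2]$ and large $D$,*
$$\mathbb E\|Pv\|^2\le(1+3\eta)\,\mathbb E\tau/D+e^{-\Omega_\eta(D)}.$$

*Proof.* Drop redundant queries, orthonormalize the rest, and extend them to a basis after the algorithm stops. By induction and rotation invariance, the unqueried component of $v$ is always conditionally uniform on a centered sphere in the orthogonal complement. This proves the first claim. It also shows that the full answer vector $x$ is uniform on the sphere, and that
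$$\mathbb E[x_{j+1}^2\mid\text{past}]\le1/(D-j).$$

Let $J=\lfloor\eta D\rfloor$. The first $\min(\tau,J)$ answers contribute at most $(1+2\eta)\,\mathbb E\min(\tau,J)/D$ to $\mathbb E\|Pv\|^2$.

By concentration on the sphere and a union bound, except with probability $e^{-\Omega_\eta(D)}$,
$$\sum_{J<j\le l}x_j^2\le\frac{l-J}D+\eta^2\qquad\text{for all }l>J.$$
When $\tau>J$ we have $\eta^2\le\eta\tau/D$. Adding the two contributions proves the bound. ∎
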